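# Resilient Sensor Placement for Kalman Filtering with Any Fixed Number of Inputs: Structure, Complexity and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a networked linear system with $r$ stochastic inputs and noise-free sensors, and measure a sensor set by the trace of the steady-state error covariance of its Kalman filter. Optimal placement and attack strategies were known for $r=1$, and placement is NP-hard when $r$ is unbounded. We show that, if the initial state is known, every sensor set contains at most $r$ sensors that give the same error covariance. If the initial covariance is positive definite, $2r$ sensors suffice for almost all weights in a class that includes consensus networks. Both bounds are tight, and they give polynomial-time placement and attack algorithms for every fixed $r$. Next, we show that resilient placement, which has a pseudo-polynomial-time algorithm for one input, is strongly NP-hard for two. Finally, we give a polynomial-time approximation scheme for resilient placement for every fixed $r$. It respects the placement budget and guarantees the optimal error against an adversary whose budget is reduced by a fraction $\varepsilon$.

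## I. Introduction

Choosing sensors for a Kalman filter under a budget is NP-hard [3] and cannot be approximated within any constant factor [4]. It is therefore natural to look for structure that makes the problem tractable. Ye, Roy and Sundaram [1] found such structure in networks with a single input node and noise-free sensors. Their main theorem expresses the error covariance through the distance from the input to the nearest sensor.

They applied it to three problems: *Graph-based Kalman Filtering Sensor Placement* (GKFSP), *Sensor Attack* (GKFSA), and *Resilient Sensor Placement* (RGKFSP). They solved the first two in polynomial time. They showed that the third is NP-hard and solvable in pseudo-polynomial time.

The restriction to one input was motivated by the NP-hardness of placement with many inputs [2], and algorithms for multiple inputs were left open in [1]. In this paper, we treat every fixed number of inputs.

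### Contributions

First, we extend the main theorem of [1] to $r$ inputs (Theorem 1). The role of the nearest sensor is played by $r$ sensors when the initial state is known. It is played by $2r$ sensors when the initial covariance is positive definite, under a genericity and a stability condition. The two cases must be separated: the formula of [1] is stated for every initial covariance, but can fail in the second case (Example 1).

Second, we solve GKFSP and GKFSA exactly from $n^{O(r)}$ covariance evaluations, where $n$ is the number of nodes (Theorem 2).

Third, we show that RGKFSP is strongly NP-hard for $r=2$ (Theorem 3). The pseudo-polynomial-time result of [1] therefore stops at exactly one input, unless P = NP.

Fourth, we give a deterministic approximation scheme for RGKFSP for every fixed $r$ (Theorem 4). We also show, under standard complexity assumptions, that the scheme cannot be made fully polynomial, that genericity cannot be dropped, and that the exponent for GKFSP must grow linearly with $r$.

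### Related work

Greedy algorithms for resilient selection were analyzed for submodular objectives in [5], whereas the objective here is not submodular in general [3]. The closest combinatorial work is by Bentert et al. [6], who seek a smallest subset of a matroid that still spans after any $k$ deletions. They show that this is easy in rank two and NP-hard from rank three. Weighted versions are studied in [7], and related methods are applied to actuator placement in [8]. Here the objective is an estimation error, and the dependence among sensors is not that of a matroid, because delays make it one-directional.

The effect of delays and nonminimum-phase zeros on noise-free filtering is classical [9], [10], and Lemma 1 below belongs to that theory. Cao, Lindquist and Picci [11] study how $r$ components of a process of rank $r$ determine the others. They show that no choice of $r$ components need do so through a stable filter. Theorem 1(b) shows that $2r$ components suffice in generic networks of our class, and that they can be found within any prescribed set.

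Our proofs draw on the generic theory of ranks and zeros [12], [13], the lattice of minimum separators [14], and discrepancy rounding [15], [16]. The hardness proof is related in spirit to that for interval packing [17].

### Notation and terminology

The graph of $A\in\mathbb R^{n\times n}$ has nodes $\{1,\dots,n\}$ and an edge $(i,j)$ when $A_{ji}\ne0$. In that case $j$ is an *out-neighbor* of $i$. A node set *separates* $\mathcal I$ from $T$ if it meets every directed path from $\mathcal I$ to $T$, including paths of length zero. Sets used as subscripts select rows, or rows and columns. For a vector $f$, we write $f(S)=\sum_{j\in S}f_j$. A matrix is *stable* if its spectral radius is less than one.

The ring of real formal power series is $\mathbb R[[q]]$, and $\ell^1$ is its subring of series with absolutely summable coefficients. The ring $\mathcal R\subset\ell^1$ consists of the real rational functions with no pole in $|q|\le1$. For a row $\phi=\sum_t\phi_tq^t$, let $\|\phi\|^2=\sum_t\|\phi_t\|^2$ and $\|\phi\|_k^2=\sum_{t<k}\|\phi_t\|^2$.

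## II. Problem Formulation

Let $\mathcal I$ be a set of $r\ge1$ input nodes, and consider
$$x[k+1]=Ax[k]+Bw[k],\qquad B=[\mathbf e_i]_{i\in\mathcal I}\,W^{1/2}.$$
Here $W\succeq0$ is the input covariance and $w$ is zero-mean white noise with covariance $I_r$. The initial state is independent of $w$ and has covariance $\Pi_0$. We consider the two cases $\Pi_0=0$ and $\Pi_0\succ0$.

A sensor set $S$ measures $C(S)x[k]=(x_j[k])_{j\in S}$ without noise. We keep the first assumption of [1] throughout. Its second assumption, on distances, is not needed.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $(A,C(S))$ is detectable for every nonempty $S$.

Let $\Sigma_{k/k}(S)$ be the *a posteriori* error covariance of the Kalman filter, and let $\Sigma^*(S)$ be its limit, which exists by Lemma 1. The *a priori* limit is
$$\Sigma(S)=A\Sigma^*(S)A^T+BB^T.\tag{1}$$
If $A$ is not stable, both limits are defined to be $+\infty$ for $S=\emptyset$. The objective $J(S)$ is either $\operatorname{trace}\Sigma(S)$ or $\operatorname{trace}\Sigma^*(S)$. Our results apply to both unless we say otherwise.

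Let $h,f\in\mathbb Z_{\ge0}^n$ be the placement and attack costs, and let $H,F\in\mathbb Z_{\ge0}$ be the budgets. For any real $F'\ge0$, the error under the worst attack of cost at most $F'$ is
$$J_{F'}(S)=\max\{J(S\setminus R):R\subseteq S,\ f(R)\le F'\}.$$

**Problem 1 (GKFSP).** Minimize $J(S)$ subject to $h(S)\le H$.

**Problem 2 (GKFSA).** Given $S$, find an attack $R$ that attains $J_F(S)$.

**Problem 3 (RGKFSP).** Minimize $J_F(S)$ subject to $h(S)\le H$.

The entries of $\Sigma^*(S)$ are algebraic numbers in general. Our running times count the evaluation of one such matrix as one step, and likewise each comparison involving the resulting numbers. All other operations, and all hardness results, refer to the usual bit model.

## III. Solving the GKFSP and GKFSA Problems

Let $G(q)=(I_n-qA)^{-1}B=\sum_tA^tBq^t$, and denote its $j$th row by $g_j$. For a set $S$ and a row vector $v$, define
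$$\underline E_k(v)=\min_{u\text{ over }\mathbb R[[q]]}\|vG+uG_S\|_k^2,\qquad \overline E(v)=\inf_{u\text{ over }\ell^1}\|vG+uG_S\|^2 .$$
The first quantity is nondecreasing in $k$ and is bounded by the second. The following result is proved in the appendix.

**Lemma 1.** *Let $(A,C(S))$ be detectable. Then $\overline E(v)<\infty$, and $\Sigma^*(S)$ exists and satisfies*
$$v\Sigma^*(S)v^T=\begin{cases}\lim_k\underline E_k(v)&\text{if }\Pi_0=0,\\ \overline E(v)&\text{if }\Pi_0\succ0.\end{cases}$$

**Remark 1.** Let $\Pi_0=0$, let $G_S$ have rank $r$, and let $\delta$ be the least order of vanishing at $q=0$ of its $r\times r$ minors. By the adjugate formula, the rows $uG_S$ include all multiples of $q^\delta$. Hence
$$\Sigma^*(S)=[B\ \cdots\ A^{\delta-1}B]\;Q\;[B\ \cdots\ A^{\delta-1}B]^T,$$
where $Q$ is the orthogonal projector whose kernel is spanned by the lists of the first $\delta$ coefficients of $q^tg_j$, for $t\ge0$ and $j\in S$. If $r=1$, then $Q=I_\delta$, and under the assumptions of [1], $\delta$ is the distance to the nearest sensor. This recovers [1, Theorem 1] for $\Pi_0=0$.

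**Example 1.** Let $n=4$, $B=\mathbf e_1$, $A_{21}=A_{31}=A_{41}=1$, $A_{32}=2$ and $A_{42}=3$, with all other entries zero. Both assumptions of [1] hold, and
$$g_2=q,\qquad g_3=q(1+2q),\qquad g_4=q(1+3q).$$
Let $\Pi_0\succ0$. For $u\in\ell^1$, we have $g_2+ug_3=q\phi$ with $\phi(-1/2)=1$. The Cauchy–Schwarz inequality gives
$$\|\phi\|^2\ge(1-q_0^2)\,|\phi(q_0)|^2\qquad\text{for real }|q_0|<1.\tag{2}$$
Thus $\Sigma^*(\{3\})_{22}\ge3/4$, and similarly $\Sigma^*(\{4\})_{22}\ge8/9$. The formula of [1] gives zero in both cases. That formula does solve the Riccati equation, but with noise-free sensors the positive semi-definite solution need not be unique.

Since $g_2=3g_3-2g_4$, we have $\Sigma^*(\{3,4\})_{22}=0$. So two sensors can be strictly better than either one alone, even for $r=1$.

**Definition 1.** The *closure* of $S$ is $\operatorname{cl}(S)=\{j:\Sigma^*(S)_{jj}=0\}$, with $\operatorname{cl}(\emptyset)=\emptyset$ if $A$ is not stable. A set $L$ is *closed* if $\operatorname{cl}(L)=L$. The *basis number* $\beta$ is the least positive integer such that every $S$ has a subset $T$ with $|T|\le\beta$ and $\Sigma^*(T)=\Sigma^*(S)$.

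**Lemma 2.** *(a) If $T\subseteq S$, then $\Sigma^*(S)\preceq\Sigma^*(T)$. Equality holds if $T\ne\emptyset$ and $G_S=UG_T$, where $U$ is over $\mathbb R[[q]]$ when $\Pi_0=0$ and over $\ell^1$ when $\Pi_0\succ0$.*

*(b) We have $S\subseteq\operatorname{cl}(S)$ and $\Sigma^*(\operatorname{cl}(S))=\Sigma^*(S)$.*

*Proof.* Part (a) and the inclusion in (b) are immediate from Lemma 1. Let $j\in\operatorname{cl}(S)$. If $\Pi_0=0$, then for every $k$ the row $g_j$ agrees modulo $q^k$ with some $uG_S$. Adding such rows to $G_S$ does not change $\underline E_k$. If $\Pi_0\succ0$, then $g_j$ is approximated arbitrarily well in $\|\cdot\|$ by rows $uG_S$ with $u$ over $\ell^1$. Multiplication by an element of $\ell^1$ is bounded in $\|\cdot\|$, so adding such rows does not change $\overline E$. ∎

It follows that the closure is monotone and idempotent, and that every closed set equals $\operatorname{cl}(T)$ for some $T$ with $|T|\le\beta$. We next state our genericity condition.

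**Definition 2.** The matrix $A$ is *regular* if the following hold.

- **(R1)** For every $S$, the rank of $((I_n-qA)^{-1})_{S\mathcal I}$ over $\mathbb R(q)$ equals the maximum number of node-disjoint paths from $\mathcal I$ to $S$.
- **(R2)** For every $\lambda\in\mathbb C$ and every nonzero $x\in\mathbb C^n$ with support $P$, at most $|P|$ out-neighbors $j$ of $P$ satisfy $(Ax)_j=\lambda x_j$. Out-neighbors that lie in $P$ are counted.

**Lemma 3.** *Almost every matrix with a given graph is regular. If the graph is strongly connected, then almost every row-stochastic matrix with that graph is regular.*

The proof is in the appendix. We can now state the first main result.

**Theorem 1.** *Consider a network with $r$ input nodes.*

*(a) If $\Pi_0=0$, then $\beta\le r$.*

*(b) If $\Pi_0\succ0$, $A$ is regular, and $A_{YY}$ is stable for every set $Y$ of non-input nodes, then $\beta\le2r$.*

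*Both bounds are attained for every $r$.*

By Perron–Frobenius theory, the stability condition in (b) holds for every irreducible row-stochastic $A$. It also holds whenever the entrywise absolute value of $A$ is stable.

*Proof.* By Lemma 2(a), it suffices to find linear relations among the rows of $G$. Relations obtained for $W=I_r$ survive multiplication by $W^{1/2}$, so we compute with $W=I_r$. Fix a nonempty set $S$.

*(a)* If $|S|>r$, the rows of $G_S$ are dependent over $\mathbb R(q)$. Clearing denominators and cancelling a power of $q$ gives a polynomial relation $\sum_jp_jg_j=0$ in which some $p_j(0)\ne0$. We solve for this $g_j$, delete $j$, and repeat. We obtain a nonempty $T_0\subseteq S$ with $|T_0|\le r$ and a polynomial $p$ such that
$$p(0)\neq0\quad\text{and}\quad p\,G_S=U_0G_{T_0}\ \text{ for a polynomial matrix }U_0.\tag{3}$$
Since $1/p\in\mathbb R[[q]]$, part (a) follows.

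*(b)* Let $\rho\le r$ be the common rank of $G_S$ and $G_{T_0}$. If $\rho=0$, then $T_0$ suffices, so assume $\rho\ge1$. By (R1), there are disjoint paths $\pi_1,\dots,\pi_\rho$ from $\mathcal I$ to $T_0$, and there are no more than $\rho$ disjoint paths from $\mathcal I$ to $S$. We add $\rho$ sensors to $T_0$ and show that they remove the remaining zeros in the unit disc.

*Step 1: choosing the sensors.* Call a set of $\rho$ nodes a *cut* if it separates $\mathcal I$ from $T_0$. A cut has exactly one node on each $\pi_i$. Write $X\le X'$ if on every path the node of $X$ is no later than that of $X'$. We use two facts.

(i) If $X\le X'$ and $X'$ separates $\mathcal I$ from $j$, then so does $X$. Indeed, a path to $j$ that avoids $X$ meets $X'$ strictly after $X$ on some $\pi_i$. Continuing along $\pi_i$ then reaches $T_0$ while avoiding $X$, which is impossible.

(ii) If cuts $X$ and $X'$ separate $\mathcal I$ from $T\supseteq T_0$, then so does the set $X''$ of the later nodes on each path. Indeed, suppose a path to $T$ avoids $X''$. It meets $X$, so it has a last node that lies strictly before $X''$ on some $\pi_i$. By symmetry, assume that $X$ and $X''$ agree on this $\pi_i$. Following $\pi_i$ to that node, and then the rest of the path, reaches $T$ while avoiding $X$. This is again impossible.

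By Menger's theorem and (ii), every $T$ with $T_0\subseteq T\subseteq S$ has a last cut that separates it from $\mathcal I$. Let $X_j$ be this cut for $T_0\cup\{j\}$. For each $i$, choose $j_i\in S$ so that $X_{j_i}$ is earliest on $\pi_i$. Set
$$T=T_0\cup\{j_1,\dots,j_\rho\},$$
and let $X$ be the last cut for $T$. Then $X\le X_{j_i}$ for every $i$, and so $X\le X_j$ for every $j\in S$. By (i), $X$ separates $\mathcal I$ from all of $S$.

*Step 2: factoring through the cut.* Let $Y$ be the set of nodes outside $X$ that no path from $\mathcal I$ reaches while avoiding $X$. Then $Y\cap\mathcal I=\emptyset$ and $S\subseteq X\cup Y$, and every edge into $Y$ starts in $X\cup Y$. The rows of $(I_n-qA)G=B$ indexed by $Y$ give
$$G_{X\cup Y}=\Theta\,G_X,\qquad\Theta=\begin{bmatrix}I_\rho\\ q(I-qA_{YY})^{-1}A_{YX}\end{bmatrix}.$$
Since $A_{YY}$ is stable, $\Theta$ is a matrix over $\mathcal R$.

*Step 3: $\Theta_T(q)$ has full column rank for $0<|q|\le1$.* Suppose that $\Theta_T(q)c=0$ with $c\ne0$. Let $x$ equal $\Theta(q)c$ on $X\cup Y$ and zero elsewhere, and let $P$ be its support. Then $P\cap X\ne\emptyset$, $P\cap T=\emptyset$, and $(Ax)_j=x_j/q$ for all $j\in Y$.

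In particular, every node of $P\cap Y$ is an out-neighbor of $P$. Let $Z$ be the set of out-neighbors of $P$ in $Y\setminus P$. By (R2), $|P\cap Y|+|Z|\le|P|$, that is, $|Z|\le|P\cap X|$.

A path from $\mathcal I$ to $T$ stays in $Y$ after its last node in $X$. If that node is in $P$, the path later leaves $P$ through a node of $Z$. Therefore $X'=(X\setminus P)\cup Z$ separates $\mathcal I$ from $T$, and $|X'|\le\rho$. So $X'$ is a cut and $|Z|=|P\cap X|\ge1$.

Since $X$ is the last cut for $T$, we have $X'\le X$. A node of $Z$ then lies strictly before $X$ on some $\pi_i$, which contradicts $Z\subseteq Y$.

*Step 4: combining the relations.* The ring $\mathcal R$ is a principal ideal domain. By Step 3, the $\rho\times\rho$ minors of $\Theta_T$ generate the ideal $q^m\mathcal R$ for some $m$. Using their adjugates, we obtain $U_1$ over $\mathcal R$ with $U_1\Theta_T=q^mI_\rho$. Hence
$$q^mG_S=\Theta_SU_1G_T.$$
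The polynomials $q^m$ and $p$ are coprime. Bézout's identity and (3) now give $G_S=UG_T$ with $U$ over $\mathcal R$. Since $|T|\le2r$, part (b) follows.

*Tightness.* For (a), take $r$ isolated input nodes with $W=I_r$. For (b), take $r$ disjoint copies of Example 1 and perturb the nonzero weights slightly so that $A$ is regular. In each copy, $g_3/q$ and $g_4/q$ still have distinct zeros in the open unit disc, so both sensors are needed. ∎

### A. Optimal Solutions to GKFSP and GKFSA

From now on, $b$ denotes a known upper bound on $\beta$, such as $r$ or $2r$ from Theorem 1. Evaluating $\Sigma^*(T)$ for the at most $(n+1)^b$ sets with $|T|\le b$ produces all closed sets $L$ and their values $J(L)$.

**Lemma 4.** *For every $S$ and $F'\ge0$,*
$$J_{F'}(S)=\max\{J(L):L\text{ closed},\ f(S\setminus L)\le F'\}.$$

*Proof.* The attack $S\setminus L$ leaves a subset of $L$, whose error is at least $J(L)$. Conversely, given an attack $R$, the closed set $L=\operatorname{cl}(S\setminus R)$ satisfies $J(L)=J(S\setminus R)$ and $S\setminus L\subseteq R$. ∎

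**Theorem 2.** *GKFSP and GKFSA can be solved exactly with $(n+1)^b$ covariance evaluations and polynomial work per evaluation. In particular, they can be solved in polynomial time for every fixed $r$ in both cases of Theorem 1.*

*Proof.* Passing to a subset does not increase the placement cost, so some optimal placement has at most $b$ sensors. An optimal attack is $S\setminus L$, where $L$ attains the maximum in Lemma 4. ∎

## IV. Solving the RGKFSP Problem

For one input and $\Pi_0=0$, the closed sets form a chain, and RGKFSP reduces to knapsack problems [1]. We first show that a second input makes the problem hard even when all numbers are small.

We use the NP-complete *3-dimensional matching* problem [18]. It gives disjoint sets $U_1,U_2,U_3$ of size $m$ and a list of triples in $U_1\times U_2\times U_3$. It asks whether some of the triples cover each element exactly once.

**Theorem 3.** *RGKFSP is strongly NP-hard for $r=2$, both for $\Pi_0=0$ and for $\Pi_0\succ0$. This holds even when $W=I_2$, $A$ is nonnegative with an acyclic graph, and every attack cost is $1$ or $2$.*

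*Proof.* We first build a network whose sensors represent intervals, and then encode matchings by intervals.

*Step 1: the network.* Let $[s_j,t_j]\subseteq\{0,\dots,N\}$, $j=1,\dots,M$, be integer intervals. Take two directed paths $y_0,\dots,y_{N+1}$ and $y'_0,\dots,y'_{N+1}$ with unit weights, and let $y_0,y'_0$ be the input nodes. Path nodes have placement cost $H+1$ and attack cost $1$, so they cannot be chosen.

Let $\eta=1/(2M)$ and $c_j=(s_j+1)/(N+1)$. For each interval, add a node $j$ with an edge of weight $\eta$ from $y_{t_j}$ and an edge of weight $\eta c_j$ from $y'_{N-s_j}$. Then
$$g_{y_i}=(q^i,0),\qquad g_{y'_i}=(0,q^i),\qquad g_j=\eta\,(q^{t_j+1},\ c_jq^{N-s_j+1}).$$
The matrix $A$ is nilpotent, so Assumption 1 holds. Consider the *a posteriori* objective and a set $S$ of interval nodes.

Suppose that the intervals of $S$ share a point $p$, which includes the case $S=\emptyset$. The two columns of $G_S$ are then divisible by $q^{p+1}$ and $q^{N-p+1}$, respectively. By Lemma 1, each of the nodes $y_0,\dots,y_p$ and $y'_0,\dots,y'_{N-p}$ has error variance one. Thus $J(S)\ge N+2$.

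Otherwise, $t_i<s_j$ for some $i,j\in S$, and
$$\begin{bmatrix}g_i\\ g_j\end{bmatrix}=\eta\begin{bmatrix}1&c_iq^{s_j-s_i}\\ q^{t_j-t_i}&c_j\end{bmatrix}\begin{bmatrix}q^{t_i+1}&0\\ 0&q^{N-s_j+1}\end{bmatrix}.$$
Since $c_j>c_i$, the determinant of the first matrix on the right has no zero in $|q|\le1$. That matrix is therefore invertible over $\mathcal R$. By Lemma 1, at most $(t_i+1)+(N-s_j+1)\le N+1$ path nodes have nonzero error variance, and each such variance is at most one. The interval nodes contribute at most $2M\eta^2\le1/2$. Thus $J(S)\le N+3/2$.

For the *a priori* objective, (1) shifts the errors by one node along each path and puts variance one at $y_0$ and $y_0'$. The interval nodes still contribute at most $1/2$. Both bounds increase by two, so the same argument applies with threshold $N+4$.

Let $\operatorname{cov}_p(S)$ be the total attack cost of the intervals in $S$ that do not contain $p$. We have shown that
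$$J_F(S)<N+2\iff\operatorname{cov}_p(S)>F\ \text{ for all }p\in\{0,\dots,N\}.\tag{4}$$

*Step 2: matchings as flows.* Form an auxiliary directed graph. Its vertices, numbered $0,\dots,N$ in this order, are the elements of $U_1\cup U_2$, two vertices $e',e''$ for each triple $e$, the elements of $U_3$, and a sink. The supply is $1$ on $U_1\cup U_2$, $-1$ on $U_3$, $-m$ at the sink, and zero elsewhere.

For each triple $e=(a_1,a_2,a_3)$, add an arc $e'\to e''$ of weight two, and add four arcs of weight one:
$$a_1\to e',\qquad a_2\to e',\qquad e''\to a_3,\qquad e''\to\text{sink}.$$
Call an arc set *balanced* if, at every vertex, outgoing weight minus incoming weight equals the supply. Balance at $e'$ and $e''$ forces all five arcs of $e$ to be taken, or none. Hence balanced sets correspond to perfect matchings, and each has total weight $6m$.

Represent the arc $i\to i'$ by the interval $[i+1,i']$. Let $\gamma_p\in[0,2m]$ be the total supply of the vertices numbered below $p$. An arc set is balanced if and only if, for every $p$, its intervals containing $p$ have total weight $\gamma_p$.

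*Step 3: the costs.* Set
$$D_p=6m-\gamma_p,\qquad H=\sum_{p=0}^ND_p,\qquad F=H-1.$$
Give each arc interval an attack cost $f_j$ equal to its weight. Give it a placement cost equal to $f_j$ times the number of points of $\{0,\dots,N\}$ outside it. For each $p$, also add $D_p$ copies of the interval $[p,p]$, with attack cost one and placement cost zero.

We may assume that all the free intervals are chosen. Together they contribute $H-D_p$ to $\operatorname{cov}_p$. By (4), the optimum is below $N+2$ if and only if some arc set $S'$ satisfies
$$\operatorname{cov}_p(S')\ge D_p\ \text{ for all }p,\qquad\sum_p\operatorname{cov}_p(S')=h(S')\le\sum_pD_p.$$
These conditions say that $\operatorname{cov}_p(S')=D_p$ for all $p$. No arc interval contains $0$, so the equation for $p=0$ says that $f(S')=6m$. The other equations then say that $S'$ is balanced.

Thus the optimum is below $N+2$ exactly when a perfect matching exists. All costs and budgets are polynomially bounded, as are the numerators and denominators in $A$. ∎

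### A. An Algorithm for RGKFSP

Let $\Phi=F+1$. We replace each $f_j$ by $\min\{f_j,\Phi\}$, which does not change the attacks available under any budget up to $F$. By Lemma 4,
$$J_F(S)\le\tau\iff f(S\setminus L)\ge\Phi\ \text{ for every closed }L\text{ with }J(L)>\tau.\tag{5}$$
We will solve a linear relaxation of (5) and round its solution. The first ingredient is a weighted counterpart of the size bound in [6, Proposition 3].

**Lemma 5.** *If $S$ is inclusion-minimal subject to $J_F(S)\le\tau$, then $f(S)\le3b\Phi$, and $f_j\geq1$ for all $j\in S$.*

*Proof.* By minimality and (5), each $j\in S$ has a closed set $L_j$ with
$$f\big((S\setminus\{j\})\setminus L_j\big)\le F<f(S\setminus L_j).$$
In particular, $j\notin L_j$ and $f_j\geq1$. Draw an arc from $j$ to every node of $(S\setminus\{j\})\setminus L_j$. The out-neighbors of each node have total attack cost at most $F$.

Consider any nonempty induced subgraph, and let $\mathrm{in}(j)$ and $\mathrm{out}(j)$ be the attack costs of the in-neighbors and out-neighbors of $j$ there. The sums $\sum_jf_j\,\mathrm{in}(j)$ and $\sum_jf_j\,\mathrm{out}(j)$ are equal, since each is the sum of $f_if_j$ over all arcs. So some $j$ has $\mathrm{in}(j)+\mathrm{out}(j)\le2F$.

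Repeatedly select such a node and delete it together with its neighbors. Each round removes attack cost at most $3\Phi$. The selected nodes form a set $Q$ that spans no arc, so $Q\setminus\{j\}\subseteq L_j$ for every $j\in Q$. If $|Q|>b$, then some $j\in Q$ lies in $\operatorname{cl}(Q\setminus\{j\})\subseteq L_j$, a contradiction. Hence there are at most $b$ rounds. ∎

**Remark 2.** Lemma 5 shows that some optimal placement has at most $3b(F+1)$ sensors. So RGKFSP can be solved exactly in polynomial time when $b$ and $F$ are both fixed.

Fix a rational $\varepsilon\in(0,1)$ and set $\lambda=\varepsilon/(64b)$. Let $K$ be the least power of two with $K\lambda^2\ge2b\log_2(32K)$, so that $K=O(b^3\varepsilon^{-2}\log(2b/\varepsilon))$. Call a node *heavy* if $f_j>\kappa$, where $\kappa=8b\Phi/K$.

The second ingredient is proved in the appendix. It is essential that $K$ does not depend on $n$.

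**Lemma 6.** *Let $\xi\in[0,1]^n$ be rational and integral on the heavy nodes, with $f^T\xi\le3b\Phi$. Given the list of closed sets, one can find in deterministic polynomial time a set $S$ such that $h(S)\le h^T\xi$ and*
$$f(S\setminus L)\ge\sum_{j\notin L}f_j\xi_j-\varepsilon\Phi\qquad\text{for every closed }L.$$

**Algorithm 1** (Algorithm for RGKFSP)

1. List all closed sets $L$ and their values $J(L)$.
2. For each of these values $\tau$ in increasing order, and for each set $Z$ of at most $K$ heavy nodes, search for $\xi\in[0,1]^n$ that satisfies the following linear constraints:
   - $\xi_j=1$ on $Z$, and $\xi_j=0$ on the other heavy nodes;
   - $h^T\xi\le H$ and $f^T\xi\le3b\Phi$;
   - $\sum_{j\notin L}f_j\xi_j\ge\Phi$ for every closed $L$ with $J(L)>\tau$.
3. Round the first solution found by Lemma 6, and return the resulting set.

**Theorem 4.** *Algorithm 1 returns a placement $S$ with $h(S)\le H$ and*
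$$J_{(1-\varepsilon)F}(S)\le\min_{h(S')\le H}J_F(S').$$
*It uses at most $(n+1)^b$ covariance evaluations. Its remaining work is $n^{O(b^3\varepsilon^{-2}\log(2b/\varepsilon))}$ times a polynomial in the input length and $1/\varepsilon$. In both cases of Theorem 1, it therefore runs in polynomial time for every fixed $r$ and $\varepsilon$.*

*Proof.* Let $\tau^*$ be the optimal value. By Lemma 4, it is one of the values $J(L)$. Take an inclusion-minimal optimal placement $S^*$. By Lemma 5, $f(S^*)\le3b\Phi$, so $S^*$ has fewer than $K$ heavy nodes. By (5), its indicator vector solves one of the linear programs for $\tau=\tau^*$. Hence the algorithm stops at some $\tau\le\tau^*$.

By Lemma 6, the output satisfies $h(S)\le H$. It also satisfies
$$f(S\setminus L)\ge(1-\varepsilon)\Phi>(1-\varepsilon)F$$
for every closed $L$ with $J(L)>\tau$. Lemma 4 gives $J_{(1-\varepsilon)F}(S)\le\tau$.

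Finally, there are at most $(n+1)^{b+K}$ linear programs, each with $O((n+1)^b)$ constraints. ∎

## V. Limits of the Algorithms

We first observe that the guarantee of Theorem 4 cannot be obtained in time polynomial in the input length and $1/\varepsilon$, even for $r=2$, unless P = NP. In the instances of Theorem 3, double the attack costs, replace $F$ by $2F+1$, and take $\varepsilon=1/(2F+1)$. The budgets $2F$ and $2F+1$ allow the same attacks, so the output would be exactly optimal.

The next two results concern the *a posteriori* objective. The first shows that regularity cannot be removed from Theorems 1(b) and 2.

**Proposition 1.** *For $\Pi_0\succ0$ and $r=1$, the basis number is unbounded and GKFSP is NP-hard, even when $A$ is nonnegative with an acyclic graph.*

*Proof.* Consider a set cover instance with subsets $\mathcal C_j\subseteq\{1,\dots,m\}$ and budget $H$. Take a path $y_0,\dots,y_m$ with unit weights and placement costs $H+1$, and a unit-variance input at $y_0$. For each $j$, add a node of cost one. Choose the weights of its edges from the path so that
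$$g_j=q\prod_{e\notin\mathcal C_j}\big(1+(e+1)q\big).$$
Node $y_0$ has error variance one under every affordable placement.

If the chosen subsets form a cover, the corresponding products are coprime. Then $q$ is a polynomial combination of the chosen rows, and $J=1$. Otherwise, the products share a zero $-1/(e+1)$. By (2), node $y_1$ then has error variance at least $3/4$, so $J\ge7/4$. This proves NP-hardness, and the choice $\mathcal C_j=\{j\}$ gives $\beta\ge m$. ∎

The second result shows that the exponent in Theorem 2 has the right order for GKFSP. The $d$-SUM problem asks whether $d$ of $m$ given integers $a_1,\dots,a_m$ sum to a target $a_0$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $m^{o(d)}$, even for integers of $O(d\log m)$ bits [19].

**Proposition 2.** *Under ETH, GKFSP with $\Pi_0=0$ cannot be solved in time $\ell^{o(r)}$, where $\ell$ is the input length.*

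*Proof.* We use the standard moment-curve encoding. We may assume that the $a_j$ are distinct, by replacing $a_j$ with $(dm+1)a_j+j$ and trying the $dm$ targets $(dm+1)a_0+t$, $1\le t\le dm$.

Take $r=d+1$ input nodes with no incoming edges, and let $W=I_r$. Add nodes $j=1,\dots,m$ and a target node, with rows
$$g_j=q\,(1,a_j,\dots,a_j^d),\qquad g_*=Mq\,(0,\dots,0,1,a_0).$$
Only the nodes $j$ are affordable, each at cost one, and $H=d$. Let $\Gamma$ be the total stationary variance of all nodes other than the target. Choose an integer $M$ of polynomial length with $M^2>\Gamma\,(1+\max_j|a_j|)^{2d}$.

For $|S|=d$, let $p$ be the coefficient vector of $\prod_{j\in S}(z-a_j)$. The rows $g_j/q$, $j\in S$, span $p^\perp$, and
$$g_*p=Mq\Big(a_0-\sum_{j\in S}a_j\Big).$$
If the sum equals $a_0$, the target has zero error and $J(S)\le\Gamma$. Otherwise, Lemma 1 gives $J(S)\ge M^2/\|p\|^2>\Gamma$. An optimal placement therefore decides $d$-SUM. ∎

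## VI. Conclusion

We studied sensor placement, sensor attack and resilient placement in networks with $r$ stochastic inputs. We showed that the error of any sensor set is determined by $r$ of its sensors when the initial state is known. When the initial covariance is positive definite, it is determined by $2r$ of them under a genericity and a stability condition. For every fixed $r$, this gave exact polynomial-time algorithms for placement and attack, and an approximation scheme for resilient placement. We also showed that resilient placement is strongly NP-hard from two inputs on.

Our results do not cover noisy sensors or initial covariances that are singular but nonzero. It also remains open whether an approximation scheme can keep the full attack budget and enlarge the placement budget by a factor $1+\varepsilon$ instead.

## Appendix

### Proof of Lemma 1

Write $C=C(S)$. Given $u=\sum_tu_tq^t$, define $z_0=v+u_0C$ and $z_{t+1}=z_tA+u_{t+1}C$. Then $vG+uG_S=\sum_tz_tBq^t$, and
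$$vx[k]+\sum_{t=0}^ku_tCx[k-t]=\sum_{t<k}z_tB\,w[k-1-t]+z_kx[0].$$
The Kalman filter is the best affine estimator, so
$$v\Sigma_{k/k}v^T=\min_u\big\{\|vG+uG_S\|_k^2+z_k\Pi_0z_k^T\big\}.\tag{6}$$

Choose $K_1$ such that $A+K_1C$ is stable. Any $u_0,\dots,u_k$ can be continued by $u_{t+1}=z_tK_1$ for $t\ge k$, which gives a series over $\ell^1$. Hence there is a constant $\gamma$ such that, for all $u$ and $k$,
$$\overline E(v)\le\|vG+uG_S\|_k^2+\gamma\|z_k\|^2.\tag{7}$$
In particular, $\overline E(v)$ is finite. For $\Pi_0=0$, the right side of (6) is $\underline E_k(v)$, which is nondecreasing and bounded. This proves the first case.

Now let $\Pi_0\succ0$. Fix $\eta>0$, and choose $u^+$ over $\ell^1$ with $\|vG+u^+G_S\|^2\le\overline E(v)+\eta$. Choose $K_2$ such that $A+BK_2$ is stable. The trajectory of $u^+$ satisfies
$$z^+_{t+1}=z^+_t(A+BK_2)-z_t^+BK_2+u^+_{t+1}C.$$
The last two terms tend to zero, so $z_t^+\to0$. By (6), $\limsup_kv\Sigma_{k/k}v^T\le\overline E(v)+\eta$.

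For the lower bound, fix $\theta\in(0,1)$ with $2\gamma\theta I_n\preceq\Pi_0$. Let $u$ attain (6) at time $k$, and apply (7) to $(1-\theta)u^++\theta u$. By convexity,
$$\begin{aligned}\overline E(v)&\le(1-\theta)(\overline E(v)+\eta)+\theta\|vG+uG_S\|_k^2+2\gamma\theta^2\|z_k\|^2+2\gamma\|z_k^+\|^2\\&\le(1-\theta)(\overline E(v)+\eta)+\theta\,v\Sigma_{k/k}v^T+2\gamma\|z_k^+\|^2.\end{aligned}$$
Letting $k\to\infty$ and then $\eta\to0$ gives $\liminf_kv\Sigma_{k/k}v^T\ge\overline E(v)$. In both cases, convergence of the matrices follows by polarization. ∎

### Proof of Lemma 3

Let $\mathcal E$ be the edge set. We show that the matrices that are not regular lie in a proper algebraic subset of $\mathbb R^{\mathcal E}$.

Condition (R1) is the generic rank theorem of [12]. Splitting each walk at its first visit to a minimum separator shows that the rank is at most the number of disjoint paths. Conversely, put weight one on a maximum family of disjoint paths and weight zero elsewhere. The corresponding minor is then a power of $q$. So one of its Taylor coefficients is a nonzero polynomial in the weights.

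For (R2), fix a nonempty set $P$ and a set $Z$ of out-neighbors of $P$ with $|Z|>|P|$. Consider the complex triples $(A,\lambda,x)$ in which $x$ has support $P$, is taken up to scaling, and satisfies $(Ax)_j=\lambda x_j$ on $Z$. The pairs $(\lambda,x)$ form a variety of dimension $|P|$. For each such pair, the conditions are $|Z|$ nontrivial affine equations on distinct rows of $A$. The triples thus have dimension $|\mathcal E|+|P|-|Z|<|\mathcal E|$, so their projection lies in a proper algebraic subset of $\mathbb C^{\mathcal E}$. There are finitely many choices of $S$, $P$ and $Z$, and the first claim follows.

Regularity is invariant under $A\mapsto cDAD^{-1}$, where $c>0$ and $D$ is positive diagonal. The Zariski closure $\mathcal N$ of the set of matrices that are not regular is therefore invariant as well. By the Perron–Frobenius theorem, every nonnegative matrix with a strongly connected graph is such an image of a row-stochastic matrix with the same graph. If $\mathcal N$ contained all these row-stochastic matrices, it would contain the open positive orthant, which is impossible. Hence $\mathcal N$ meets the affine space of unit row sums in a proper algebraic subset. ∎

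### Proof of Lemma 6

We round one binary digit at a time, as in [15]. For $s\ge0$, let $\kappa_s=2^{-s}\kappa$. Let $d_j(s)$ be the largest $d\in\{1,\frac12,\frac14,\dots\}$ with $f_jd\le\kappa_s$. Nodes that are not heavy have $d_j(0)=1$. If $s\ge1$ and $d_j(s)<1$, then
$$d_j(s-1)=2d_j(s)\qquad\text{and}\qquad f_jd_j(s)>\kappa_s/2.$$

Choose the least $s_0\ge1$ with $n\kappa_{s_0}\le\varepsilon\Phi/2$, and round each $\xi_j$ down to a multiple of $d_j(s_0)$. This does not increase $h^T\xi$ or $f^T\xi$. It decreases each sum $\sum_{j\notin L}f_j\xi_j$ by at most $\varepsilon\Phi/2$.

For $s=s_0,\dots,1$, we now turn multiples of $d_j(s)$ into multiples of $d_j(s-1)$, while maintaining $f^T\xi\le4b\Phi$. Let $P$ be the set of coordinates that must change at step $s$. Each is an odd multiple of $d_j(s)<1$, and so has $f_j\xi_j>\kappa_s/2$. Hence
$$|P|\le p_s:=2^sK,\qquad\text{where }\kappa_sp_s=8b\Phi.$$
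For $j\in P$, we replace $\xi_j$ by $\xi_j+\sigma_jd_j(s)\in[0,1]$, with signs $\sigma_j$ chosen as follows.

Let $\mathcal F$ consist of $P$ and the distinct sets $P\setminus L$ with $L$ closed. For a closed $L$, choose $T\subseteq L\cap P$ with $|T|\le b$ and $\operatorname{cl}(T)=\operatorname{cl}(L\cap P)$. Then $L\cap P=\operatorname{cl}(T)\cap P$. Therefore
$$2|\mathcal F|\le2\big((p_s+1)^b+1\big)\le(4p_s)^b,$$
a bound that does not depend on $n$.

Put $a_j=f_jd_j(s)/\kappa_s\in(0,1]$ and $\lambda_s=(3/4)^s\lambda$, and define
$$\Psi(\sigma)=\sum_{Q\in\mathcal F}\Big(\prod_{j\in Q}(1+\lambda_sa_j\sigma_j)+\prod_{j\in Q}(1-\lambda_sa_j\sigma_j)\Big).$$
This function is affine in each $\sigma_j$, and $\Psi(0)=2|\mathcal F|$. We can therefore set the coordinates to $\pm1$ one at a time without increasing $\Psi$, using rational arithmetic.

All the products are positive, so each is at most $(4p_s)^b$ at the end. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
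$$\Big|\sum_{j\in Q}a_j\sigma_j\Big|\le\lambda_sp_s+\frac{b\ln(4p_s)}{\lambda_s}\qquad\text{for all }Q\in\mathcal F.$$
The same bound holds for $-\sigma$. We use whichever of $\sigma$ and $-\sigma$ does not increase $h^T\xi$.

Over all these steps, $f^T\xi$ and each sum $\sum_{j\notin L}f_j\xi_j$ change by at most
$$8b\Phi\sum_{s\ge1}\Big(\lambda_s+\frac{b\ln(4p_s)}{\lambda_sp_s}\Big)=8b\Phi\Big(3\lambda+\frac{2b\ln(32K)}{\lambda K}\Big)\le32b\Phi\lambda=\frac{\varepsilon\Phi}{2}.$$
The same bound applies to every partial sequence of steps, so $f^T\xi\le4b\Phi$ is maintained by induction. The heavy coordinates never change, and the other coordinates end as integers. The final vector is the indicator of the required set. ∎
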